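# NONLINEAR VAPNIK-CHERVONENKIS INEQUALITIES, LIPSCHITZ APPROXIMATION AND POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We continue the study, begun by Durst and Dudley [11], of classes on which white noise $W_Q$ is bounded for every law $Q$. For a class $\mathcal F$ of bounded measurable functions, let $T$ be the supremum of $E\sup_{\mathcal F}W_Q$ over finitely supported laws $Q$. This number is finite for every uniformly bounded universal Donsker class.

(1) If $T<\infty$, then for every law $P$ and every $\varepsilon>0$ there is a map $\Phi:\mathcal F\to L^2(P)$ with
$$\|\Phi f-f\|_2\le\varepsilon,\qquad \|\Phi f-\Phi g\|_2\le 41\,T\varepsilon^{-1}\|f-g\|_1,\qquad f,g\in\mathcal F .$$
The proof uses a Poisson process to slow down a Markov chain on $\mathcal F$.

(2) Let $\mathcal C$ be a class of measurable sets of Vapnik-Chervonenkis dimension $d$, $1\le d<\infty$, with the distance $P(A\triangle B)$. For every $P$, random sets with values in $\mathcal C$ satisfy the Efron-Stein and Markov type 2 inequalities with constants $O(d)$. For $1/2<H<1$ there is a Gaussian process on $\mathcal C$ whose increments have variance $P(A\triangle B)^{2H}$ up to a factor $O_H(d^{2H-1})$.

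(3) For each such class these orders are attained by some $P$. If $d=\infty$, there is one purely atomic $P$ for which each assertion fails with any finite constant. So each of them characterizes Vapnik-Chervonenkis classes of sets.

**1. Introduction.** Fix a measurable space $(X,\mathcal A)$. A *law* is a probability measure on $\mathcal A$, and $\|\cdot\|_p$ is the norm of $L^p(P)$ for the law $P$ under discussion. We identify sets with their indicators and put
$$\rho(A,B):=P(A\triangle B)=\|1_A-1_B\|_1=\|1_A-1_B\|_2^2 .$$
The letter $K$ denotes absolute constants, which may differ from one occurrence to the next.

For a law $Q$, let $W_Q$ be the centered Gaussian process with $EW_Q(f)W_Q(g)=\int fg\,dQ$. The limit of the empirical process is $G_Q(f):=W_Q(f)-W_Q(1)\int f\,dQ$. For a nonempty class $\mathcal F$ of bounded measurable functions, set
$$T(\mathcal F):=\sup E\max_{f\in\mathcal F_0}W_Q(f),$$
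where the supremum is over finitely supported laws $Q$ and nonempty finite $\mathcal F_0\subset\mathcal F$. Taking $Q$ to be a point mass shows that $|f-g|\le(2\pi)^{1/2}T(\mathcal F)$ everywhere, for $f,g\in\mathcal F$.

A class $\mathcal C\subset\mathcal A$ *shatters* a finite set if it cuts out all its subsets. The *dimension* $d(\mathcal C)$ is the supremum of the sizes of shattered sets, and $\mathcal C$ is a *Vapnik-Chervonenkis (VC) class* if $d(\mathcal C)<\infty$. We need two known facts.

**1.1.** *If $1\le d=d(\mathcal C)<\infty$, then $(d/2\pi)^{1/2}\le T(\mathcal C)\le Kd^{1/2}$.*

For the lower bound, take $Q$ uniform on a shattered set. For the upper bound, Haussler [13], sharpening Dudley [10], showed that at most $e(d+1)(2e/\delta)^d$ members of $\mathcal C$ can be pairwise at $Q$-distance at least $\delta$, $0<\delta\le1$. Insert this in Dudley's entropy integral ([15], Theorem 11.17).

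**1.2.** *If $\mathcal F$ is uniformly bounded and, for every law $Q$, $G_Q$ has a version bounded on $\mathcal F$, then $T(\mathcal F)<\infty$. This applies to every uniformly bounded universal Donsker class.*

Otherwise, choose $Q_k$ and finite $\mathcal F_k$ with $E\max_{\mathcal F_k}W_{Q_k}\ge2^k$, and let $Q=\sum_{k\ge1}2^{-k}Q_k$. Then $W_Q$ has the law of $\sum2^{-k/2}W_{Q_k}$ with independent terms. Jensen's inequality gives $E\max_{\mathcal F_k}W_Q\ge2^{k/2}$. But $W_Q$ is a.s. bounded on the countable class $\bigcup\mathcal F_k$, so its supremum there is integrable ([15], Section 3.1), a contradiction.

Durst and Dudley [11] proved that a class of sets satisfying the hypothesis of 1.2 is a VC class. Pisier [18] interpreted the VC property as a type 2 inequality for sums of independent signed point masses. These results concern linear functions of independent variables. We ask what the same hypothesis says about the geometry of the index space $(\mathcal C,\rho)$, and about nonlinear statistics with values in it.

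The model is the class of intervals $[0,s]$ under Lebesgue measure. The map $s\mapsto1_{[0,s]}\in L^2$ is only Hölder of order $1/2$. A moving average, however, approximates it within $\varepsilon$ by a map with Lipschitz constant $O(1/\varepsilon)$. A general VC class has no translations to average over. It need not even be a doubling metric space, as the class of singletons shows. We prove that it can still be smoothed at the same rate, at the cost of a factor $d^{1/2}$.

Section 2 contains this result. Sections 3 and 4 are separate applications, and Section 5 gives the converses. No measurability is required of the classes beyond that of their members.

**2. Bounded universal Donsker classes can be smoothed.** For $\lambda>0$ and $0<\theta\le1$, put
$$\omega_\lambda(h):=\min\left\{\lambda\|h\|_1^2,\ (\lambda\|h\|_1^2)^\theta\|h\|_2^{2-2\theta}\right\}.$$
Then
$$\omega_\lambda(h)\ge\min\{\lambda\|h\|_1^2,\|h\|_2^2\},\qquad \omega_{u\lambda}(h)\le u^\theta\omega_\lambda(h)\quad(0<u\le1).\tag{2.1}$$

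**2.1. Theorem.** *Let $\mathcal F$ be a class of bounded measurable functions with $T:=T(\mathcal F)<\infty$. Let $P$ be any law, and let $V$ be the closed convex hull of $\mathcal F$ in $L^2(P)$.*

*(a) For every $\varepsilon>0$ there is $\Phi:\mathcal F\to V$ such that, for all $f,g\in\mathcal F$,*
$$\|\Phi f-f\|_2\le\varepsilon,\qquad\|\Phi f-\Phi g\|_2\le41\,T\varepsilon^{-1}\|f-g\|_1 .$$

*(b) Let $0<\theta\le1$ and $b:=4^{1+1/\theta}$. For every $\lambda>0$ there is $\Phi:\mathcal F\to V$ such that, for all $f,g\in\mathcal F$,*
$$\|\Phi f-f\|_2^2\le4\pi T^2/\lambda,\qquad\|\Phi f-\Phi g\|_2^2\le8b\,\omega_\lambda(f-g).$$

We need two lemmas. In both, $\mathcal F$ is finite and $S$ is a Poisson process of intensity $\lambda P$. Thus $S$ is a sum of unit masses at a Poisson($\lambda$) number of independent points with law $P$.

The first lemma says that a random member of $\mathcal F$ which is close to $f$ on $S$ has its *mean* close to $f$ in $L^2(P)$.

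**2.2. Lemma.** *Let $f\in\mathcal F$ be fixed, and let $g$ be a random member of $\mathcal F$, depending on $S$ in any way. Then*
$$\|Eg-f\|_2^2\le\frac{2\pi T^2}{\lambda}+\frac2\lambda E\int(g-f)^2\,dS .$$

Proof. Let $p:=Eg-f$, a nonrandom bounded function. Then
$$\lambda\|p\|_2^2=E\int p\,(g-f)\,dS+E\int p\,(g-f)\,d(\lambda P-S).\tag{2.2}$$
By the Cauchy-Schwarz inequality, the first term on the right is at most
$$\lambda^{1/2}\|p\|_2\Big(E\int(g-f)^2dS\Big)^{1/2}.$$

Let $S'$ be an independent copy of $S$. By Jensen's inequality, the second term is at most
$$E\max_{u\in\mathcal F}\int p\,(u-f)\,d(S'-S).$$
The measure $S'-S$ has the law of $\sum\epsilon_i\delta_{x_i}$, where the $x_i$ form a Poisson process of intensity $2\lambda P$ and the $\epsilon_i$ are independent random signs. Condition on the $x_i$. By Jensen's inequality again, we may replace the signs by independent standard normal variables $\gamma_i$ at the cost of a factor $(\pi/2)^{1/2}$.

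Put $s^2:=\sum p(x_i)^2$. If $s>0$, the process $u\mapsto\sum\gamma_ip(x_i)u(x_i)$ has the law of $sW_Q$, where $Q=s^{-2}\sum p(x_i)^2\delta_{x_i}$. If $s=0$, it vanishes. Its value at $f$ has mean zero. So the second term in (2.2) is at most
$$(\pi/2)^{1/2}T\,Es\le(\pi/2)^{1/2}T(2\lambda)^{1/2}\|p\|_2=(\pi\lambda)^{1/2}T\|p\|_2 .$$
If $\|p\|_2>0$, divide (2.2) by $\lambda\|p\|_2$ and square. ∎

Next we make $\mathcal F$ into a weighted graph. Fix weights $w_f>0$ with sum $1$, and *conductances* $c_e\ge0$ on the unordered pairs $e=\{f,g\}$. Write $h_e:=|f-g|$. For $\Phi:\mathcal F\to L^2(P)$ and $t>0$, put
$$D(\Phi):=\sum_fw_f\|\Phi f-f\|_2^2,\qquad \mathcal E_c(\Phi):=\sum_{e=\{f,g\}}c_e\|\Phi f-\Phi g\|_2^2,$$
$$R(t):=\min_\Phi\,\{D(\Phi)+t\,\mathcal E_c(\Phi)\}.$$
The function $R$ is bounded, as one sees by taking $\Phi$ constant.

The minimizer is explicit. On $\mathbb R^{\mathcal F}$, with the inner product weighted by $w$, let
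$$(Lv)(f):=w_f^{-1}\sum_{g\ne f}c_{\{f,g\}}(v(f)-v(g)),\qquad U:=(I+tL)^{-1}.$$
The operator $L$ is self-adjoint and $\langle v,Lv\rangle=\sum_ec_e(v(f)-v(g))^2$. The equation for the minimizer is $((I+tL)\Phi)(f)=f$, so
$$\Phi f=\sum_gU(f,g)\,g.\tag{2.3}$$

The matrix $U$ is stochastic. Indeed, $U1=1$. Also, if $(I+tL)u\ge0$, then $u\ge0$, because $Lu\le0$ at a minimum of $u$. In particular, (2.3) takes values in $V$. Since $U$ is self-adjoint and $I-U\le tL$ as quadratic forms,
$$\sum_{f,g}w_fU(f,g)(v(f)-v(g))^2=2\langle v,(I-U)v\rangle\le2t\sum_ec_e(v(f)-v(g))^2.\tag{2.4}$$

**2.3. Lemma.** *For all $\lambda,t>0$ and $b\ge1$,*
$$R(t)\le\frac{2\pi T^2}{\lambda}+4bt\sum_ec_e\min\{\lambda\|h_e\|_1^2,\|h_e\|_2^2\}+\frac2bR(bt).$$

Proof. We lower the conductance of each edge whose endpoints differ on $S$. Define
$$\eta_e:=\frac{\int h_e\,dS}{\lambda\|h_e\|_1},\qquad c_e^S:=\frac{c_e}{1+\eta_e},$$
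with $\eta_e:=0$ if $\|h_e\|_1=0$. Then $E\eta_e\le1$. Because $S$ is a sum of unit masses, almost surely
$$\int h_e^2\,dS\le\Big(\int h_e\,dS\Big)^2=\lambda^2\|h_e\|_1^2\,\eta_e^2 .$$
We also have $\eta_e^2/(1+\eta_e)\le\eta_e$ and $E\int h_e^2dS=\lambda\|h_e\|_2^2$. Therefore
$$\frac1\lambda E\Big(c_e^S\int h_e^2\,dS\Big)\le c_e\min\{\lambda\|h_e\|_1^2,\|h_e\|_2^2\}.\tag{2.5}$$

Let $\Phi_S$ minimize $D+bt\,\mathcal E_{c^S}$, and let $U_S$ be its matrix, as in (2.3). This matrix is a continuous function of the $\eta_e$, hence measurable. Put $\Psi:=E\Phi_S$. We shall use $\Psi$ as a competitor for $R(t)$.

First we bound $D(\Psi)$. For each $f$, apply Lemma 2.2 with $g$ drawn from $U_S(f,\cdot)$. This gives
$$D(\Psi)\le\frac{2\pi T^2}\lambda+\frac2\lambda E\int\sum_{f,g}w_fU_S(f,g)(f(x)-g(x))^2\,dS(x).$$
For each $S$ and $x$, apply (2.4) with $c^S$ and $bt$ in place of $c$ and $t$, and with $v(f)=f(x)$. The integrand is then at most $2bt\sum_ec_e^Sh_e(x)^2$. By (2.5),
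$$D(\Psi)\le\frac{2\pi T^2}\lambda+4bt\sum_ec_e\min\{\lambda\|h_e\|_1^2,\|h_e\|_2^2\}.$$

Now we bound $\mathcal E_c(\Psi)$. For $e=\{f,g\}$, the Cauchy-Schwarz inequality gives
$$\|\Psi f-\Psi g\|_2^2\le E(1+\eta_e)\cdot E\,\frac{\|\Phi_Sf-\Phi_Sg\|_2^2}{1+\eta_e}.$$
Hence $\mathcal E_c(\Psi)\le2E\,\mathcal E_{c^S}(\Phi_S)$. Since $c^S\le c$,
$$bt\,\mathcal E_{c^S}(\Phi_S)\le\min_\Phi\{D(\Phi)+bt\,\mathcal E_{c^S}(\Phi)\}\le R(bt).$$
Thus $t\,\mathcal E_c(\Psi)\le(2/b)R(bt)$. Adding the two bounds proves the lemma. ∎

Proof of Theorem 2.1. We prove (b), first for finite $\mathcal F$. Fix $w$ and $c$ as above, and let
$$B:=2\pi T^2/\lambda+4b\sum_ec_e\,\omega_\lambda(h_e).$$
For $j=0,1,\dots$, apply Lemma 2.3 with $t=b^j$ and with $\lambda b^{-j/(1+\theta)}$ in place of $\lambda$. By (2.1),
$$R(b^j)\le b^{j/(1+\theta)}B+(2/b)R(b^{j+1}).$$
The choice of $b$ makes $(2/b)\,b^{1/(1+\theta)}=1/2$. Since $R$ is bounded and $b>2$, iteration gives $R(1)\le2B$.

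On the compact convex set $V^{\mathcal F}$, consider the finitely many continuous convex functions
$$\Phi\mapsto\|\Phi f-f\|_2^2-4\pi T^2/\lambda,\qquad\Phi\mapsto\|\Phi f-\Phi g\|_2^2-8b\,\omega_\lambda(f-g).$$
The inequality $R(1)\le2B$ says that their linear combination with coefficients $w_f$ and $c_e$ has minimum at most $0$. By homogeneity and continuity, the same holds for all nonnegative coefficients. The minimax theorem now gives one $\Phi$ at which all these functions are at most $0$. This is (b).

For infinite $\mathcal F$, the set $V$ is bounded, hence weakly compact. So $V^{\mathcal F}$ is compact in the product of the weak topologies. Each inequality in (b) defines a closed subset of it. By the finite case these subsets have the finite intersection property, and (b) follows.

For (a) we may assume $T>0$, since otherwise $\mathcal F$ has one element. Take $\theta=1$, $b=16$ and $\lambda=4\pi T^2/\varepsilon^2$. The Lipschitz constant is then at most $(128\lambda)^{1/2}=(512\pi)^{1/2}T/\varepsilon<41T/\varepsilon$. ∎

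Lemma 2.2 has a precursor in Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1]. For VC classes and an exact fit to a sample of size $n$, they bound the integral of the squared pointwise error probability by $Kd/n$. The passage between Lipschitz maps and resolvents of reversible chains is due to Ball [4]. The bound on $\mathcal E_c(\Psi)$ is the classical comparison of random conductances with their harmonic means.

The new step is the choice of $c^S$. It at most doubles the mean resistance of an edge. Yet for sets, by (2.5), it cuts the rate of crossing Poisson points from $\lambda\rho$ to at most $(\lambda\rho)^2$.

**3. Concentration inequalities for random sets.** A *random element* of $\mathcal F$ will mean a Borel measurable map into a separable subset of $\mathcal F\subset L^2(P)$. Theorem 2.1 transfers Poincaré inequalities from real variables to such elements.

**3.1. Theorem.** *Let $\mathcal F$, $T$ and $P$ be as in Theorem 2.1. Let $Y$ and $Z$ be random elements of $\mathcal F$ such that, for some $\kappa>0$ and all bounded continuous $\varphi:\mathcal F\to\mathbb R$,*
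$$\operatorname{var}\varphi(Y)\le\kappa\,E(\varphi(Y)-\varphi(Z))^2.\tag{3.1}$$
*Put $\sigma^2:=\kappa E\|Y-Z\|_1^2$. Then*
$$E\|Y-EY\|_2^2\le164\,T\sigma .$$
*If $\mathcal F$ is a class of sets of dimension $d$, $1\le d<\infty$, then some fixed $C$ in the class satisfies $E\rho(Y,C)^2\le Kd\sigma^2$.*

Proof. Take $\Phi$ from Theorem 2.1(a). Apply (3.1) to its coordinates in an orthonormal basis and sum. We get
$$E\|\Phi Y-E\Phi Y\|_2^2\le(41T\sigma/\varepsilon)^2.$$
Therefore
$$(E\|Y-EY\|_2^2)^{1/2}\le(E\|Y-E\Phi Y\|_2^2)^{1/2}\le\varepsilon+41T\sigma/\varepsilon .$$
Taking the infimum over $\varepsilon$ proves the first assertion.

For sets, let $Y'$ be an independent copy of $Y$. Then $E\rho(Y,Y')=2E\|Y-EY\|_2^2\le328T\sigma$. By Fubini's theorem, some $C$ in the class has $E\rho(Y,C)\le328T\sigma$. By (3.1) and the triangle inequality, $\operatorname{var}\rho(Y,C)\le\sigma^2$. Now apply 1.1. ∎

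For example, (3.1) holds with $\kappa=1/(2\gamma)$ for two successive states of a stationary reversible chain with spectral gap $\gamma$. Independent variables give the following.

**3.2. Corollary.** *Let $1\le d=d(\mathcal C)<\infty$ and let $P$ be any law. Let $Y=y(\xi_1,\dots,\xi_n)$ be a random element of $\mathcal C$, where $y$ is measurable and the $\xi_i$ are independent. Obtain $Y_i$ from $Y$ by replacing $\xi_i$ with an independent copy. Then, for some $C\in\mathcal C$,*
$$E\rho(Y,C)^2\le Kd\sum_{i=1}^nE\rho(Y,Y_i)^2.\tag{3.2}$$
*If, in addition, changing the $i$th argument of $y$ always moves its value by at most $\beta_i$ in the distance $\rho$, then for $u>0$*
$$\Pr\Big\{\rho(Y,C)>(Kd^{1/2}+u)\Big(\sum_i\beta_i^2\Big)^{1/2}\Big\}\le e^{-2u^2}.$$

Proof. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the other variables. The Efron-Stein inequality ([5], Theorem 3.1) is (3.1) with $Z=Y_J$ and $\kappa=n/2$. This gives (3.2). By the bounded differences inequality ([5], Theorem 6.2), the real variable $\rho(Y,C)$ exceeds its mean by more than $u(\sum\beta_i^2)^{1/2}$ with probability at most $e^{-2u^2}$. Its mean is bounded by (3.2). ∎

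So consider any estimator with values in $\mathcal C$ which each observation can move by only $O(1/n)$. In root mean square, it lies within $O((d/n)^{1/2})$ of a fixed set. This is the rate of the Vapnik-Chervonenkis theorem for empirical measures, here obtained for a nonlinear, set-valued statistic. The triangle inequality alone gives only $O(1)$.

**3.3. Theorem.** *Let $1\le d=d(\mathcal C)<\infty$ and let $P$ be any law.*

*(a) For every $\tau>0$ there is a 1-Lipschitz map $\varphi_\tau:(\mathcal C,\rho)\to L^2(P)$ such that*
$$\|\varphi_\tau(A)-\varphi_\tau(B)\|_2\ge\tau/(Kd^{1/2})\quad\text{whenever }\rho(A,B)\ge\tau .$$

*(b) Let $(Z_m)$ be a stationary reversible Markov chain on a finite set, and let $y$ map that set into $\mathcal C$. Then, for all $m\ge1$,*
$$E\rho(y(Z_0),y(Z_m))^2\le Kd\,m\,E\rho(y(Z_0),y(Z_1))^2.\tag{3.3}$$

Proof. Take $\Phi$ from Theorem 2.1(a) with $\varepsilon=\tau^{1/2}/4$. If $\rho(A,B)\ge\tau$, then $\|\Phi A-\Phi B\|_2\ge\tau^{1/2}/2$. Thus $\varphi_\tau:=\tau^{1/2}\Phi/(164T)$ is 1-Lipschitz and separates $A$ from $B$ by at least $\tau/(328T)$. With 1.1 this proves (a).

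For (b) we use a theorem of Ding, Lee and Peres ([9], Theorem 1.3). Suppose a metric space has, for each $\tau$, a 1-Lipschitz map into Hilbert space which separates all pairs at distance at least $\tau$ by at least $\tau/\Lambda$. Then it satisfies (3.3) with $K\Lambda^2$ in place of $Kd$. Apply this after identifying sets at distance $0$. ∎

Inequality (3.3) is the *Markov type 2* property of Ball [4]. It was proved for trees in [17]. In [9] it was proved for planar graphs, doubling spaces and spaces of finite Assouad-Nagata dimension. Inequalities like that of Theorem 3.1 for finite-dimensional normed spaces are studied by Naor [16].

For a class of $N$ sets, part (a) with $\log N$ in place of $d$ is known. Chawla, Gupta and Räcke [8] derived it, for all metrics of negative type, from the structure theorem of Arora, Rao and Vazirani [2]. Every finite subset of an $L^1$ space is, up to scale, isometric to a class of sets: take the regions between the graphs and the axis. Since $d\le\log_2N$, part (a) contains the $L^1$ case of their theorem, with a different proof, and removes the dependence on cardinality.

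**4. When does a class of sets carry a fractional Brownian motion?** For $0<H\le1/2$, every class of measurable sets carries a Gaussian process whose increments have variance $\rho(A,B)^{2H}$; see Herbin and Merzbach [14]. For $H>1/2$ we ask for this only up to constant factors.

**4.1. Theorem.** *Let $1/2<H<1$ and $1\le d=d(\mathcal C)<\infty$, and let $P$ be any law. There is a centered Gaussian process $Z$ on $\mathcal C$ such that, for all $A,B\in\mathcal C$,*
$$\rho(A,B)^{2H}\le E(Z(A)-Z(B))^2\le K_H\,d^{2H-1}\rho(A,B)^{2H},\tag{4.1}$$
*where $K_H$ depends only on $H$.*

Proof. Put $\theta:=H-1/2$ and $\lambda_0:=64\pi T(\mathcal C)^2$. For $k\ge0$, take $\Phi_k$ from Theorem 2.1(b) with $\lambda=2^k\lambda_0$. Then $\|\Phi_kC-1_C\|_2\le2^{-k/2}/4$. Let $W_0,W_1,\dots$ be independent copies of $W_P$, and set
$$Z(C):=8^{1/2}\sum_{k\ge0}2^{-k\theta}W_k(\Phi_kC).$$
The series converges in mean square, since $\|\Phi_kC\|_2\le1$. Fix $A,B$ and put $r:=\rho(A,B)$. The variance in (4.1) is
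$$v:=8\sum_{k\ge0}2^{-2k\theta}\|\Phi_kA-\Phi_kB\|_2^2 .$$
If $r=0$ then $v=0$, so let $0<r\le1$.

Choose $k\ge0$ with $r/2<2^{-k}\le r$. For this $k$ we have $\|\Phi_kA-\Phi_kB\|_2\ge r^{1/2}/2$. Hence $v\ge2(r/2)^{2\theta}r\ge r^{2H}$.

For the upper bound, put $u_k:=2^k\lambda_0r$. Theorem 2.1(b) gives
$$\|\Phi_kA-\Phi_kB\|_2^2\le8br\min(u_k,u_k^\theta).$$
Since $2^{-k}=\lambda_0r/u_k$,
$$v\le64b\,\lambda_0^{2\theta}\,r^{2H}\sum_{k\ge0}\min(u_k^{1-2\theta},u_k^{-\theta}).$$
The $u_k$ form a geometric progression of ratio $2$, and $0<\theta<1/2$. So the last sum is bounded in terms of $\theta$ alone. Finally, $\lambda_0\le Kd$ by 1.1. ∎

The summation over scales is the method of Assouad [3], who treated doubling spaces.

By Theorem 4.1, any $N$-point subset of $L^1$, $N\ge2$, with its metric raised to a power $H\in(1/2,1)$, embeds in Hilbert space with distortion $O_H((\log N)^{H-1/2})$. For $H=1$, the bound $O((\log N)^{1/2})$ is a theorem of Chang, Naor and Ren [7].

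Theorem 4.1 itself fails at $H=1$, even for $d=1$. Let $X$ be the set of edges of disjoint complete binary trees of all finite heights. Give the edges of each tree equal positive masses, and let $\mathcal C$ consist of the paths starting at a root. Then $d(\mathcal C)=1$, and $(\mathcal C,\rho)$ contains scaled copies of all these trees. By Bourgain [6], they do not embed in Hilbert space with bounded distortion.

**5. The inequalities characterize Vapnik-Chervonenkis classes.** Fix $H\in(1/2,1)$. For a class $\mathcal C\subset\mathcal A$, a law $P$ and a number $M<\infty$, consider these properties.

(A) For every $\varepsilon>0$ there is $\Phi:\mathcal C\to L^2(P)$ with $\|\Phi A-1_A\|_2\le\varepsilon$ and $\|\Phi A-\Phi B\|_2\le M^{1/2}\rho(A,B)/\varepsilon$ for all $A,B\in\mathcal C$.

(B) Every $Y$ as in Corollary 3.2 satisfies (3.2), for some $C$, with $M$ in place of $Kd$.

(C) Inequality (3.3) always holds with $M$ in place of $Kd$.

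(D) Some centered Gaussian process satisfies (4.1) with $M$ in place of $K_Hd^{2H-1}$.

**5.1. Theorem.** *(i) Let $1\le d=d(\mathcal C)<\infty$. For each of (A), (B) and (C), the infimum of those $M$ which serve for all laws $P$ lies between $d/256$ and $Kd$. For (D) it lies between $d^{2H-1}/4$ and $K_Hd^{2H-1}$.*

*(ii) If $d(\mathcal C)=\infty$, there is a purely atomic law $P$ for which none of (A)–(D) holds with any finite $M$.*

Proof. The upper bounds in (i) were proved above.

Call a family $C_a\in\mathcal C$, $a\in\{0,1\}^n$, an *$n$-cube* if, for some $\delta>0$ and all $a,a'$,
$$\delta|a-a'|\le\rho(C_a,C_{a'})\le2\delta|a-a'|,$$
where $|a-a'|$ is the Hamming distance. We first bound $M$ from below when there is an $n$-cube.

Let $\xi$ be uniform on $\{0,1\}^n$. Let $\bar\xi$ be the opposite vertex, and let $\xi^i$ be $\xi$ with its $i$th coordinate reversed. For any map $u$ into Hilbert space, expansion in Walsh functions gives Enflo's inequality [12]:
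$$E\|u(\xi)-u(\bar\xi)\|^2\le\sum_iE\|u(\xi)-u(\xi^i)\|^2.\tag{5.1}$$

In (A), take $\varepsilon=(n\delta)^{1/2}/4$ and $u(a)=\Phi C_a$. Opposite vertices have images at distance at least $2\varepsilon$. So (5.1) gives $4\varepsilon^2\le4nM\delta^2/\varepsilon^2$, that is, $M\ge n/256$.

In (B), take $Y=C_\xi$. For every $C$ we have $\rho(C_\xi,C)+\rho(C_{\bar\xi},C)\ge n\delta$, whence $E\rho(Y,C)^2\ge n^2\delta^2/4$. Also $\sum_iE\rho(Y,Y_i)^2\le2n\delta^2$. So $M\ge n/8$.

In (C), take $y(a)=C_a$, and let each step of the chain resample a uniformly chosen coordinate. After $n$ steps, each coordinate differs from its initial value with probability at least $1/4$. Thus $n^2\delta^2/16\le2Mn\delta^2$, and $M\ge n/32$.

In (D), take $u(a)=Z(C_a)$. Then (5.1) gives $(n\delta)^{2H}\le nM(2\delta)^{2H}$, so $M\ge n^{2H-1}/4$.

The uniform law on a shattered set of size $d$ gives a $d$-cube. This proves (i).

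For (ii), it suffices to find one law with $n$-cubes for all $n$. We adapt the construction in [11], Theorem 2.1. Suppose finite sets $E_1,\dots,E_{n-1}$ have been chosen. Divide $\mathcal C$ into finitely many subclasses according to the trace on their union. By Sauer's lemma a finite union of VC classes is a VC class, so one subclass $\mathcal C_n$ has infinite dimension. Let $E_n$ be a set of $n$ points shattered by $\mathcal C_n$. It is disjoint from the earlier $E_j$, since all members of $\mathcal C_n$ agree there.

Give each point of $E_n$ the mass $\delta_n:=c/(2^nn!)$, with $c$ chosen to make the total mass $1$. Then $\sum_{j>n}j\delta_j\le\delta_n$. Choose sets $C_a\in\mathcal C_n$ with all possible traces on $E_n$. For $a\ne a'$,
$$\delta_n|a-a'|\le\rho(C_a,C_{a'})\le\delta_n(|a-a'|+1).$$
So these sets form an $n$-cube. ∎

Thus $\mathcal C$ is a VC class as soon as one of (A)–(D) holds for every law, even with $M$ depending on the law. Moreover, by 1.1, the best constants in (A), (B) and (C) all equal $T(\mathcal C)^2$ up to absolute factors. We claim no converse for classes of functions.

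The Donsker property for a single law does not suffice. Let $P\{m\}$ be proportional to $m^{-3}$ on the positive integers. By [11], Theorem 3.1, the class of all subsets is $P$-Donsker. But the subsets of $\{4n,\dots,5n-1\}$ form an $n$-cube, so (A)–(D) all fail.

## REFERENCES

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy, *Majority-of-three: the simplest optimal learner?*, Proc. 37th Conference on Learning Theory, 2024.

[2] S. Arora, S. Rao and U. Vazirani, *Expander flows, geometric embeddings and graph partitioning*, J. ACM 56 (2009), article 5.

[3] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France 111 (1983), p. 429-448.

[4] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal. 2 (1992), p. 137-172.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

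[6] J. Bourgain, *The metrical interpretation of superreflexivity in Banach spaces*, Israel J. Math. 56 (1986), p. 222-230.

[7] A. Chang, A. Naor and K. Ren, *Random zero sets with local growth guarantees*, arXiv:2410.21931.

[8] S. Chawla, A. Gupta and H. Räcke, *Embeddings of negative-type metrics and an improved approximation to generalized sparsest cut*, ACM Trans. Algorithms 4 (2008), article 22.

[9] J. Ding, J. R. Lee and Y. Peres, *Markov type and threshold embeddings*, Geom. Funct. Anal. 23 (2013), p. 1207-1229; arXiv:1208.6088.

[10] R. M. Dudley, *Central limit theorems for empirical measures*, Ann. Probab. 6 (1978), p. 899-929.

[11] M. Durst and R. M. Dudley, *Empirical processes, Vapnik-Chervonenkis classes and Poisson processes*, Probab. Math. Statist. 1 (1980), p. 109-115.

[12] P. Enflo, *On the nonexistence of uniform homeomorphisms between $L_p$-spaces*, Ark. Mat. 8 (1969), p. 103-105.

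[13] D. Haussler, *Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension*, J. Combin. Theory Ser. A 69 (1995), p. 217-232.

[14] E. Herbin and E. Merzbach, *A set-indexed fractional Brownian motion*, J. Theoret. Probab. 19 (2006), p. 337-364.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[16] A. Naor, *An average John theorem*, Geom. Topol. 25 (2021), p. 1631-1717.

[17] A. Naor, Y. Peres, O. Schramm and S. Sheffield, *Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces*, Duke Math. J. 134 (2006), p. 165-197.

[18] G. Pisier, *Remarques sur les classes de Vapnik-Červonenkis*, Ann. Inst. H. Poincaré Probab. Statist. 20 (1984), p. 287-298.
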